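\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\gs}{g^{\mathrm{sig}}}
\newcommand{\gr}{g^{\mathrm{err}}}

\title{Agnostic Learning of a ReLU with Arbitrary Bias\\ by Gradient Descent on Thresholded Labels}
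\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Awasthi, Tang and Vijayaraghavan proved that gradient descent learns a ReLU under Gaussian inputs to error $O(\OPT)+\eps$ when the bias is bounded. For arbitrary bias, a correlational statistical query lower bound applies to gradient descent on the raw labels, and the known learners use several stages and a search over the parameters. We show that one change to the labels is enough. Replace $y$ by $\max(y-\tau,0)$, where $\tau$ is computed from the labels alone, run gradient descent on the square loss from the origin with step size one, and add $\tau$ back to the bias. After a check on its norm, the last iterate has error $O(\OPT)+\eps$ for every bias. The approximation factor is an absolute constant, and the number of steps does not depend on the dimension $d$. Against ReLUs with weight norm at most one, and for $d\ge\log^2(1/\eps)$, the method uses $O(d/(\eps\log(1/\eps)))$ samples. We prove that this is optimal up to a constant factor among all algorithms.
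\end{abstract}

\section{Introduction}\label{sec:intro}

A single ReLU neuron is the smallest neural network, and it already combines a non-convex loss with labels that the model may be unable to fit. We ask whether gradient descent handles both difficulties when nothing is assumed about the bias of the neuron.

Let $\D$ be a distribution of pairs $(\tx,y)\in\R^d\times\R$ such that $\tx$ has the law $G=\mathcal N(0,I_d)$ and $\E y^2<\infty$. Put $x=(\tx,1)$ and $\sigma(z)=\max(z,0)$. A parameter $w=(\tw,b_w)\in\R^{d+1}$ defines the neuron $\sigma_w(x)=\sigma(w^\top x)$. The loss and the benchmark are
\[
L(w)=\tfrac12\E_\D\big[(\sigma_w(x)-y)^2\big],\qquad
\OPT_W=\inf\{L(v):\norm{\tv}\le W,\ b_v\in\R\}.
\]
The goal is a loss of at most $C\cdot\OPT_W+\eps$ for an absolute constant $C$.

Awasthi, Tang and Vijayaraghavan \cite{ATV} analyzed gradient descent against neurons with $\norm{\tv}\in[1/C_1,C_1]$ and $|b_v|\le C_2$. They showed that, with constant probability over a random start, one of the first $\mathrm{poly}(d,1/\eps)$ iterates is a constant-factor approximation. The factor depends on $C_1$ and $C_2$. Guo and Vijayaraghavan \cite{GV} then explained this dependence: for arbitrary bias, no efficient correlational statistical query (CSQ) algorithm achieves a constant factor. This model includes gradient descent on $L$ with gradients of inverse polynomial accuracy. The algorithms that do handle arbitrary bias \cite{GV,ZWDD,LWY} search over the norm and the bias, and use a separate procedure to find a first estimate of the direction.

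\subsection{Our Results}

We remove the restrictions on the bias and the norm by changing the labels given to gradient descent. The algorithm below runs on a distribution $\mu$ of labeled examples, which may be $\D$ or the empirical distribution of a sample. We write $\norm{f}_\mu=(\E_\mu f^2)^{1/2}$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1: gradient descent on thresholded labels.}
\begin{enumerate}
\item Let $\tau\ge0$ solve $\norm{\sigma(y-\tau)}_\mu=\frac12\norm{\sigma(y)}_\mu$. Take $\tau=0$ if the right side is zero.
\item Set $w_0=0$, and for $k=0,\dots,T-1$ set
\[
w_{k+1}=w_k-\E_\mu\Big[\big(\sigma(w_k^\top x)-\sigma(y-\tau)\big)\,\one\{w_k^\top x\ge0\}\,x\Big].
\]
\item Let $\bar w=w_T+(0,\tau)$. Output $\hw_T=\bar w$ if $\norm{\sigma_{\bar w}}_G\le2\norm{\sigma(y)}_\mu$, and $\hw_T=0$ otherwise.
\end{enumerate}}}
\end{center}

The only parameter is $T$, and the Gaussian norm in the last step has a closed form. For $v$ with $\tv\ne0$, and for $W,\eps>0$, define
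\[
p_v=G(v^\top x\ge0),\qquad \lambda_v=\frac{p_v}{\log^2(2/p_v)},\qquad M=2+\frac{W^2}{\eps}.
\]
In the theorems below, $C$ and $c$ are positive absolute constants.

\begin{theorem}[Arbitrary bias]\label{thm:main}
Run Algorithm 1 on $\mu=\D$. For every $v$ with $\tv\neq0$ and every $T\ge0$,
\begin{equation}\label{eq:main}
L(\hw_T)\le C\,L(v)+C\,\norm{\sigma_v}_G^2\exp(-c\lambda_vT).
\end{equation}
Consequently, for all $W,\eps>0$ we have $L(\hw_T)\le C\cdot\OPT_W+\eps$ whenever
\[
T\ge T_\eps:=C\,M\log M\,\log(2+\E y^2/\eps).
\]
\end{theorem}

The guarantee is deterministic, concerns the last iterate, and involves no dependence on $d$. The same algorithm works with full-batch gradients on one fixed sample.

\begin{theorem}[Finite samples]\label{thm:samples}
Run Algorithm 1 on the empirical distribution of $n$ independent samples from $\D$. For each $v$ with $\tv\ne0$, if $n\ge C(d+\log^2(2/p_v))/p_v$, then with probability at least $0.9$ the bound \eqref{eq:main} holds for all $T$. Moreover, if $T\ge T_\eps$ and
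\[
n\ge C\,M\Big(\frac{d}{\log M}+\log M\Big),
\]
then $L(\hw_T)\le C\cdot\OPT_W+\eps$ with probability at least $0.9$.
\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $K\ge1$, $d\ge C$ and $\eps\le cW^2$. Suppose that, for every $\D$, an algorithm uses $n$ samples and returns with probability at least $2/3$ a function, not necessarily a ReLU, of loss at most $K\cdot\OPT_W+\eps$. Then $n\ge cK^{-1/4}\,dM/\log M$.
\end{theorem}

For $d\ge\log^2M$, the sample complexity of the problem is therefore $\Theta(dM/\log M)$, and gradient descent attains it. Table~\ref{tab} compares this with earlier learners. We do not optimize the constant $C$, and we do not match the factor $1+\eta$ that \cite{LWY} obtain by a much larger search.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Bias & Factor & Method & Samples\\
\midrule
\cite{ATV} & bounded & $O(1)$ & gradient descent & $\mathrm{poly}(d,1/\eps)$\\
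\cite{GV} & any & $O(1)$ & grid, PCA, reweighted descent & $\mathrm{poly}(d,1/\eps)$\\
\cite{ZWDD} & any & $O(1)$ & grid, halfspace learner, augmentation & $\widetilde O(d/\eps^2)$\\
\cite{LWY} & any & $1+\eta$ & grid, tree search & $\mathrm{poly}(d,1/\eps)$\\
This paper & any & $O(1)$ & gradient descent, thresholded labels & $\Theta\big(d/(\eps\log\frac1\eps)\big)$\\
\bottomrule
\end{tabular}
\caption{Learners for $W=1$, fixed $\eta$, and $d\ge\log^2(1/\eps)$. Dependence on the label scale is omitted.}\label{tab}
\end{table}

Our analysis also covers gradient descent with no change to the labels. The approximation factor then depends on the bias, as the CSQ lower bound leads one to expect.

\begin{theorem}[Raw labels]\label{thm:raw}
Let $w_0=0$ and $w_{k+1}=w_k-\nabla L(w_k)$. For every $v$ with $\tv\ne0$ and every $T$,
\[
\min\{L(w_0),L(w_T)\}\le C\,L(v)/\lambda_v+C\,\norm{\sigma_v}_G^2\exp(-c\lambda_vT).
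\]
\end{theorem}

In the setting of \cite{ATV} we have $\lambda_v=\Omega(1)$ and $\norm{\sigma_v}_G=O(1)$. Theorem~\ref{thm:raw} then gives their error bound deterministically, from the zero start, in $O(\log(1/\eps))$ steps.

\subsection{Guarantees Beyond Exactly Gaussian Marginals}\label{sec:regular}

We prove Theorems~\ref{thm:main} and~\ref{thm:samples} together, under a deterministic condition on the inputs. For $h\in\R^{d+1}$ and a set $U$ of inputs, let
\[
A_h=\{\tx:h^\top x\ge0\},\qquad |h|_U=\norm{(h^\top x)\one_U}_G .
\]

\begin{definition}\label{def:regular}
A distribution $\mu$ is \emph{$\gamma$-regular for $v$} if
\begin{itemize}
\item[(R1)] $\big|\norm{\sigma_h}_\mu-\norm{\sigma_h}_G\big|\le\gamma\,|h|_{A_v}$ for every $h\in\R^{d+1}$, and
\item[(R2)] $|\mu(U)-G(U)|\le\gamma\,p_v$ for every set $U=A_{h}\cap A_{h'}\cap A_{h''}$ contained in $A_v$.
\end{itemize}
\end{definition}

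\begin{theorem}[Regular marginals]\label{thm:regular}
There is an absolute constant $\gamma>0$ with the following property. If $\tv\ne0$, $\mu$ is $\gamma$-regular for $v$, and $\E_\mu y^2<\infty$, then Algorithm 1 on $\mu$ satisfies, for all $T\ge0$,
\[
\norm{\sigma_{\hw_T}-\sigma_v}_G^2\le C\norm{y-\sigma_v}_\mu^2+C\norm{\sigma_v}_G^2\exp(-c\lambda_vT).
\]
\end{theorem}

Regularity does not involve the labels, so the labels of a sample may be chosen by an adversary who sees all the inputs. The condition expresses closeness to a Gaussian. It does not include every marginal that \cite{ATV} treat for bounded bias.

\section{Related Work}\label{sec:related}

With noiseless labels, Soltanolkotabi \cite{Sol} analyzed gradient descent from the origin for an unbiased ReLU, and Vardi, Yehudai and Shamir \cite{VYS} studied the biased case. Frei, Cao and Gu \cite{FCG} gave an agnostic analysis without bias. Constant-factor learners for that case appear in \cite{DGKKS,DKTZa,WZDD}. Error $\OPT+\eps$ is hard for statistical query algorithms even under the Gaussian \cite{DKZ,GGK}.

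Guo and Vijayaraghavan \cite{GV} gave the first constant-factor learner for arbitrary bias. Zarifis, Wang, Diakonikolas and Diakonikolas \cite{ZWDD} treated every known monotone $1$-Lipschitz activation with $\widetilde O(dW^2/\eps+d/\eps^2)$ samples. Liu, Wang and Yan \cite{LWY} gave an approximation scheme. Diakonikolas, Kane and Ma \cite{DKM} studied learning with label queries. They also proved a lower bound of $\widetilde\Omega(d/\eps)$ labels for learners restricted to a pool of polynomial size. Theorems~\ref{thm:samples} and~\ref{thm:lower} determine the logarithmic factor for passive agnostic learning.

Several of our tools come from these and related works. Transforming labels is a known way around CSQ lower bounds \cite{CM,LOSW}. The indicator of a large label is used to find a starting direction in \cite{GV,ZWDD,DKM}, and the use of Markov's inequality in Lemma~\ref{lem:threshold} follows that idea. The local part of our analysis follows the plan of \cite{VYS,ATV}: a loss below that of the zero neuron forces the active regions to overlap, and the overlap makes the gradient point towards the target. Bounding the effect of noise through the mass of its support is standard for halfspaces \cite{DKS,DKTZb}. The main new step is the analysis in Section~\ref{sec:init}, which shows that gradient descent finds the rare active region by itself.

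\section{Preliminaries}\label{sec:prelims}

We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if also $g\lesssim f$. Unnumbered constants may change from line to line. Note that $\norm{\sigma_w}_G=|w|_{A_w}$ and $|h|_U\le\norm h$.

\paragraph{Gradient of the Loss.}
For a label $Y$, put
\[
J(w)=\tfrac12\norm{\sigma_w-Y}_\mu^2,\qquad Q_\mu(w)=\tfrac12\norm{\sigma_w}_\mu^2,\qquad
\Gamma(w)=J(0)-J(w)=\E_\mu[Y\sigma_w]-Q_\mu(w).
\]
We call $\Gamma(w)$ the \emph{gain} of $w$. The function $Q_\mu$ is convex, with gradient $\E_\mu[\sigma_wx]$. For both $L$ and $J$ we use the convention $\sigma'(0)=1$, so
\[
\nabla J(w)=\nabla Q_\mu(w)-\E_\mu[Y\one_{A_w}x].
\]
Step 2 of Algorithm 1 is gradient descent on $J$ with $Y=\sigma(y-\tau)$.

\paragraph{Simplification.}
The algorithm commutes with rotations of $\tx$. Multiplying the labels by a positive number multiplies $\tau$, the iterates and the output by that number. In the analysis we may therefore take $\tv=e_1$. We split vectors as $h=(h_1,h_\perp,b_h)\in\R\times\R^{d-1}\times\R$, and identify $h\in\R^d$ with $(h,0)$.

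\paragraph{Gaussian Estimates.}
Let $Z$ be standard normal, with density $\varphi$ and upper tail $\Pb$. Put $m(t)=\E\sigma(Z-t)$, $R(t)^2=\E\sigma(Z-t)^2$, $t_+=\max(t,0)$ and $[t]=\max(t,1)$. The overshoot $Z-t$, given $Z\ge t$, has density proportional to $\exp(-tz-z^2/2)$ on $z\ge0$. Also $R(t)^2=\varphi(t)\int_0^\infty z^2\exp(-tz-z^2/2)\,dz$. These formulas and the Mills ratio bounds give
\begin{gather}
\frac{\varphi(t)}{2t}\le\Pb(t)\le\frac{\varphi(t)}t,\qquad m(t)\asymp\frac{\Pb(t)}t,\qquad R(t)^2\asymp\frac{\Pb(t)}{t^2}\qquad(t\ge1),\label{eq:tails}\\
m/\Pb,\quad R^2/\Pb,\quad R^2/\varphi\quad\text{are nonincreasing on }\R,\qquad [t]^2\asymp\log(2/\Pb(t)).\label{eq:monotone}
\end{gather}
When $\tw\ne0$ we write $w^\top x=r(e^\top\tx-t)$, with $r=\norm{\tw}$ and $e$ a unit vector. We call $t$ the \emph{offset} of $w$. Then
\begin{equation}\label{eq:closed}
q:=G(A_w)=\Pb(t),\qquad S_w:=\norm{\sigma_w}_G=rR(t),\qquad\nabla Q_G(w)=(q\tw,\ r\,m(t)).
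\end{equation}
The next lemma is proved in Appendix~\ref{app:gauss}. It includes the case $\tw=0$, $b_w>0$, for which we take $t=-\infty$, $q=1$ and any unit vector $e$.

\begin{lemma}\label{lem:gauss}
Let $S_w>0$, $A=A_w$, $U\subseteq A$, and $h=(\tilde h,b_h)\in\R^{d+1}$.
\begin{itemize}
\item[(a)] $|h|_U\lesssim(G(U)/q)^{3/8}|h|_A$. Also $\norm{\sigma(w^\top x-KS_w/\sqrt q)}_G\lesssim K^{-3}S_w$ for all $K>0$.
\item[(b)] If $G(U)\ge\beta q$, then $U\cap\{|h^\top x|\ge c\beta|h|_A/\sqrt q\}$ has Gaussian measure at least $\beta q/2$. In particular $|h|_U\gtrsim\beta^{3/2}|h|_A$.
\item[(c)] Write $\tilde h=h_ee+h'$ with $h'\perp e$. Then
\[
|h|_A\gtrsim\sqrt q\,\big(\norm{h'}+\norm{\tilde h}/[t]+\norm h/[t]^2\big),\qquad
|h|_A\lesssim\sqrt q\,\big([t]\,|h_e|+\norm{h'}+|b_h|\big).
\]
If $t\ge1$, then $|h|_A\asymp\sqrt q\,\big(|th_e+b_h|+|h_e|/t+\norm{h'}\big)$.
\item[(d)] There is an absolute $c_0>0$ such that $|h|_A\le c_0S_w$ implies $\norm{\sigma_{w+h}}_G\lesssim S_w$.
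\end{itemize}
\end{lemma}

\section{Analysis of Gradient Descent (Proof of Theorem~\ref{thm:main})}\label{sec:analysis}

All our upper bounds follow from one statement about nonnegative labels with small support. Fix $b\in\R$ and let
\[
u=(e_1,-b),\qquad B=A_u,\qquad p=G(B),\qquad S=\norm{\sigma_u}_G,\qquad\lambda=p/[b]^4 .
\]
By \eqref{eq:monotone}, $\lambda\asymp\lambda_u$. For a small constant $\delta>0$ we assume the following.
\begin{itemize}
\item[(S1)] $\mu$ is $\delta$-regular for $u$.
\item[(S2)] $Y\ge0$, $\ \norm{Y-\sigma_u}_\mu\le\zeta\le\delta S$, and $\mu(Y>0)\le18p$.
\item[(S3)] $w_0=0$ and $w_{k+1}=w_k-\nabla J(w_k)+\chi_k$, where $\norm{\chi_k}\le\nu\le\delta\sqrt\lambda\,S$.
\end{itemize}
The perturbations $\chi_k$ are needed only for Theorem~\ref{thm:raw}.

\begin{proposition}\label{prop:core}
There is an absolute $\delta>0$ such that, under (S1)--(S3), for all $T\ge\lceil1/\lambda\rceil$ and all $0\le\tau\le3S/\sqrt p$,
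\[
\norm{\sigma(w_T^\top x+\tau)-\sigma(u^\top x+\tau)}_G^2\lesssim\zeta^2+\nu^2/\lambda+S^2\exp(-c\lambda T).
\]
\end{proposition}

\paragraph{Challenges with a rarely active neuron.}
For large $b$ we have $S\asymp\sqrt p/b$, and the clean gradient at the origin has norm about $p$. Noise of norm $\delta S$ can change this gradient by $\delta\sqrt p/b$, which is far larger. Noise supported on a set of mass $O(p)$ changes it by only $O(\delta p)$, and this is the reason for the threshold. Even so, the first gradient determines the direction only up to a small constant angle, while a gain of order $S^2$ requires an angle of order $1/b$. We must therefore follow the iterates as their active region shrinks from the whole space to a set of mass about $p$.

\medskip
We begin with two lemmas that transfer Gaussian estimates to $\mu$.

\begin{lemma}[From norms to gradients]\label{lem:transfer}
Let $S_w>0$ and $A=A_w$. Suppose that for some $\omega\in(0,1]$ we have $|\norm{\sigma_h}_\mu-\norm{\sigma_h}_G|\le\omega|h|_A$ for all $h$. Then, for all $h$,
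\[
\norm{(h^\top x)\one_A}_\mu\lesssim|h|_A,\qquad
|\ip{\nabla Q_\mu(w)-\nabla Q_G(w),h}|\lesssim\sqrt\omega\,S_w|h|_A .
\]
\end{lemma}

\begin{proof}
Scale $h\ne0$ so that $|h|_A=c_0S_w/2$. For $|\vartheta|\le2$, Lemma~\ref{lem:gauss}(d) gives $\norm{\sigma_{w+\vartheta h}}_G\lesssim S_w$. The hypothesis then gives
\[
\norm{\sigma_{w+\vartheta h}}_\mu\lesssim S_w,\qquad |Q_\mu(w+\vartheta h)-Q_G(w+\vartheta h)|\lesssim\omega S_w^2 .
\]
For any $f$ we have the pointwise bound $|h^\top x|\one_{A_f}\le\sigma_{f+h}+\sigma_{f-h}$. Taking $f=w$ proves the first claim. Taking $f=w+\vartheta h$ shows that $|h|^2_{A_{w+\vartheta h}}\lesssim S_w^2$ for $|\vartheta|\le1$. This quantity is the second derivative of $\vartheta\mapsto Q_G(w+\vartheta h)$. By convexity of $Q_\mu$ and Taylor's formula,
\[
\vartheta\ip{\nabla Q_\mu(w),h}\le Q_\mu(w+\vartheta h)-Q_\mu(w)\le\vartheta\ip{\nabla Q_G(w),h}+C(\vartheta^2+\omega)S_w^2 .
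\]
The second claim follows with $\vartheta=\pm\sqrt\omega$.
\end{proof}

\begin{lemma}[Lower bounds on an overlap]\label{lem:overlap}
Assume (S1). Let $U=B\cap A_f$ satisfy $G(U)\ge\beta p$, where $\beta\ge8\delta$. Then, for all $h$,
\[
\norm{(h^\top x)\one_U}_\mu\gtrsim\beta^{3/2}|h|_B,\qquad\E_\mu\big[|h^\top x|\one_U\big]\gtrsim\beta^2\sqrt p\,|h|_B .
\]
\end{lemma}

\begin{proof}
Let $h\ne0$. By Lemma~\ref{lem:gauss}(b), the set $U\cap\{|h^\top x|\ge c\beta|h|_B/\sqrt p\}$ has Gaussian measure at least $\beta p/2$. It is the disjoint union of two sets covered by (R2), so its $\mu$-measure is at least $\beta p/4$. Both bounds follow.
\end{proof}

We record some consequences of (S1) and (S2) for small $\delta$. Put $\xi=Y-\sigma_u$ and $\cE=B\cup\{Y>0\}$. Both $Y$ and $\xi$ vanish outside $\cE$, and $\mu(\cE)\le20p$. Cauchy--Schwarz, and then Lemma~\ref{lem:overlap} with $h=u$, give
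\begin{equation}\label{eq:mass}
\E_\mu|\xi|\lesssim\delta\sqrt p\,S,\qquad
\min\{\E_\mu[\sigma_u\one_U],\E_\mu[Y\one_U]\}\gtrsim\sqrt p\,S
\end{equation}
for every $U=B\cap A_f$ with $G(U)\ge p/2$. By (R1), $|\norm Y_\mu-S|\le2\delta S$. Hence
\begin{equation}\label{eq:norm}
\Gamma(w)\ge0\quad\Longrightarrow\quad\norm{\sigma_w}_\mu^2\le2\E_\mu[Y\sigma_w]\le3S\norm{\sigma_w\one_\cE}_\mu\quad\Longrightarrow\quad\norm{\sigma_w}_\mu\le3S .
\end{equation}
Lemma~\ref{lem:transfer} at $w=u$ gives
\begin{equation}\label{eq:upperB}
\norm{(h^\top x)\one_B}_\mu\lesssim|h|_B\qquad\text{for all }h.
\end{equation}

\subsection{Main proof strategy}

The proof has two phases. In the first, the gain rises from zero to $\alpha S^2$ for an absolute constant $\alpha$. This is Lemma~\ref{lem:escape}, proved in Section~\ref{sec:init}. In the second, the loss decreases geometrically to the noise level. The next two lemmas, which assume (S1) and (S2), give the second phase.

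\begin{lemma}[Descent]\label{lem:descent}
For small $\delta$ and all $w,\chi$, we have $J(w-\nabla J(w)+\chi)\le J(w)-\frac18\norm{\nabla J(w)}^2+2\norm\chi^2$.
\end{lemma}

\begin{proof}
Since $(h^\top x)^2=\sigma_h^2+\sigma_{-h}^2$, condition (R1) gives $\E_\mu(h^\top x)^2\le(1+2\delta)^2\norm h^2\le\frac32\norm h^2$. The function $z\mapsto\frac12\sigma(z)^2$ has a $1$-Lipschitz derivative, and $z\mapsto-Y\sigma(z)$ is concave because $Y\ge0$. Therefore
\[
J(w+h)\le J(w)+\ip{\nabla J(w),h}+\tfrac34\norm h^2 .
\]
For $h=-\nabla J(w)+\chi$, the last two terms sum to $-\frac14\norm{\nabla J}^2-\frac12\ip{\nabla J,\chi}+\frac34\norm\chi^2$. Now use $\frac12|\ip{\nabla J,\chi}|\le\frac18\norm{\nabla J}^2+\frac12\norm\chi^2$.
\end{proof}

\begin{lemma}[The region of constant gain]\label{lem:local}
Let $\alpha\in(0,1/4]$, and let $\delta$ be small enough in terms of $\alpha$. Suppose $\Gamma(w)\ge\alpha S^2$, and put $\Delta=w-u$. With constants that depend only on $\alpha$:
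\begin{itemize}
\item[(i)] $|\Delta|_B\lesssim\zeta+\norm{\nabla J(w)}/\sqrt\lambda$;
\item[(ii)] $J(w)+\zeta^2\asymp|\Delta|_B^2+\zeta^2$;
\item[(iii)] $\norm{\sigma(w^\top x+\tau)-\sigma(u^\top x+\tau)}_G\lesssim|\Delta|_B$ for $0\le\tau\le3S/\sqrt p$.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof constants may depend on $\alpha$. Let $A=A_w$ and $q=G(A)$. We first show that $A$, $B$ and $A\cap B$ have comparable measures.

By \eqref{eq:norm}, $\E_\mu[\sigma_w\sigma_u]\ge\Gamma(w)-3\zeta S\ge\alpha S^2/2$. Cauchy--Schwarz gives
\begin{equation}\label{eq:corr}
\norm{\sigma_u\one_A}_\mu\ge\alpha S/6,\qquad\norm{\sigma_w\one_B}_\mu\ge\alpha S/4 .
\end{equation}
For $K>0$ we have $\sigma_u\one_A\le(KS/\sqrt p)\one_{A\cap B}+\sigma(u^\top x-KS/\sqrt p)$. By Lemma~\ref{lem:gauss}(a) and (R1), the last term has $\mu$-norm at most $CK^{-3}S+\delta(1+K)S$. Choose $K$, and then $\delta$, so that this is at most $\alpha S/12$. It follows that $\mu(A\cap B)\ge(\alpha/12K)^2p$, and by (R2) that $G(A\cap B)\gtrsim p$.

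Lemma~\ref{lem:gauss}(b) now gives $|h|_B\lesssim|h|_{A\cap B}\le|h|_A$. So (R1) implies the hypothesis of Lemma~\ref{lem:transfer} with $\omega=1/2$. In particular $S_w\le2\norm{\sigma_w}_\mu\le6S$. Combining \eqref{eq:corr}, \eqref{eq:upperB} and Lemma~\ref{lem:gauss}(a),
\[
S\lesssim|w|_B\lesssim|w|_{A\cap B}\lesssim(p/q)^{3/8}S_w .
\]
Thus $q\asymp p$ and $S_w\asymp S$. Lemma~\ref{lem:gauss}(b), applied on $A$, gives $|h|_A\lesssim|h|_{A\cap B}\le|h|_B$. With Lemmas~\ref{lem:transfer} and~\ref{lem:overlap} and \eqref{eq:upperB}, we obtain for all $h$
\begin{equation}\label{eq:equiv}
\norm{(h^\top x)\one_{A\cap B}}_\mu\asymp\norm{(h^\top x)\one_A}_\mu\asymp\norm{(h^\top x)\one_B}_\mu\asymp|h|_B .
\end{equation}

(i) The product $(\sigma_w-\sigma_u)\Delta^\top x$ is nonnegative, and equals $(\Delta^\top x)^2$ on $A\cap B$. Hence
\[
\ip{\nabla J(w),\Delta}\ge\norm{(\Delta^\top x)\one_{A\cap B}}_\mu^2-\zeta\norm{(\Delta^\top x)\one_A}_\mu\ge c|\Delta|_B^2-C\zeta|\Delta|_B .
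\]
The left side is at most $\norm{\nabla J(w)}\norm\Delta$, and $\norm\Delta\lesssim|\Delta|_B/\sqrt\lambda$ by Lemma~\ref{lem:gauss}(c).

(ii) We have $|\Delta^\top x|\one_{A\cap B}\le|\sigma_w-\sigma_u|\le|\Delta^\top x|(\one_A+\one_B)$. By \eqref{eq:equiv}, $\norm{\sigma_w-\sigma_u}_\mu\asymp|\Delta|_B$. This norm differs from $\sqrt{2J(w)}$ by at most $\zeta$.

(iii) The function $\vartheta\mapsto G(w^\top x\ge\vartheta)$ is log-concave and equals $q$ at zero. By Lemma~\ref{lem:gauss}(b), it is at least $q/2$ at $\vartheta_0=cS_w/\sqrt q\asymp S/\sqrt p$. So $A'=\{w^\top x\ge-\tau\}$ has measure at most $2^{\tau/\vartheta_0}q\lesssim p$. The same holds for $B'=\{u^\top x\ge-\tau\}$. Both sets contain $A\cap B$. The norm in (iii) is at most $|\Delta|_{A'}+|\Delta|_{B'}$, which is $\lesssim|\Delta|_{A\cap B}\le|\Delta|_B$ by Lemma~\ref{lem:gauss}(b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
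Take $\alpha$ from Lemma~\ref{lem:escape}, so that $\Gamma(w_k)\ge\alpha S^2$ for some $k\le\lceil1/\lambda\rceil$. At any iterate with this property, Lemma~\ref{lem:local}(i) and (ii) give $\norm{\nabla J}^2\ge c\lambda J-C\lambda\zeta^2$. By Lemma~\ref{lem:descent}, for an absolute $c_2\in(0,1)$,
\[
J(w_{k+1})\le(1-c_2\lambda)J(w_k)+c_2\lambda J_\infty,\qquad J_\infty:=C(\zeta^2+\nu^2/\lambda)\lesssim\delta^2S^2 .
\]
For small $\delta$ we have $J(0)\ge0.4S^2$ and $J_\infty\le J(0)-\alpha S^2$. Hence $\Gamma(w_{k+1})\ge\alpha S^2$, and the recursion continues for all later steps. Since $\lambda\lceil1/\lambda\rceil\le2$, it gives $J(w_T)\lesssim J_\infty+S^2\exp(-c_2\lambda T)$. Lemma~\ref{lem:local}(ii) and (iii) complete the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}, \ref{thm:raw} and~\ref{thm:regular}}\label{sec:proofs}

We check that the threshold chosen by the algorithm produces (S1) and (S2).

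\begin{lemma}[Effect of the threshold]\label{lem:threshold}
Let $\tv=e_1$, let $\mu$ be $\gamma$-regular for $v$, and suppose $\zeta:=\norm{y-\sigma_v}_\mu\le\gamma S_v$. With $\tau$ as in Algorithm 1, put $Y=\sigma(y-\tau)$ and $u=v-(0,\tau)$. If $\gamma$ is small enough in terms of $\delta$, then (S1) and (S2) hold. Moreover $S\asymp S_v$, $\lambda\asymp\lambda_v$ and $\tau\le3S/\sqrt p$.
\end{lemma}

\begin{proof}
For $\vartheta\ge0$ we have $\sigma(\sigma_v-\vartheta)=\sigma(v^\top x-\vartheta)$. Hence $|\sigma(y-\vartheta)-\sigma(v^\top x-\vartheta)|\le|y-\sigma_v|$. This gives $\norm{Y-\sigma_u}_\mu\le\zeta$. Together with (R1), it also gives
\begin{equation}\label{eq:shift}
\big|\norm{\sigma(y-\vartheta)}_\mu-\norm{\sigma(v^\top x-\vartheta)}_G\big|\le\gamma(2S_v+\vartheta\sqrt{p_v}).
\end{equation}
By Lemma~\ref{lem:gauss}(a), there is an absolute $K$ such that the Gaussian norm here is at most $S_v/4$ at $\vartheta=KS_v/\sqrt{p_v}$. Comparing this value of $\vartheta$ with $\vartheta=0$ shows, for small $\gamma$, that $\tau\le KS_v/\sqrt{p_v}$. Now \eqref{eq:shift} at $0$ and at $\tau$ gives $S_v/3\le S\le2S_v/3$.

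Since $R^2/\Pb$ is nonincreasing, $p/p_v\ge S^2/S_v^2\ge1/9$. Also $B\subseteq A_v$. Therefore $\lambda\asymp\lambda_v$, and $|h|_{A_v}\lesssim|h|_B$ by Lemma~\ref{lem:gauss}(b). So $\mu$ is $C\gamma$-regular for $u$, and $\zeta\le3\gamma S$.

Finally, $\tau\one_B\le\sigma_v$ and $0\le\sigma_v-\sigma_u\le\tau\one_{A_v}$. Taking Gaussian norms gives $\tau\sqrt p\le3S$ and $\tau\sqrt{p_v}\ge S_v/3$. Outside $A_v$, the event $Y>0$ implies $|y-\sigma_v|>\tau$. By Markov's inequality and (R2),
\[
\mu(Y>0)\le\mu(A_v)+\zeta^2/\tau^2\le(1+\gamma+9\gamma^2)p_v\le18p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Take $\tv=e_1$ and $\zeta=\norm{y-\sigma_v}_\mu$. Step 3 of the algorithm ensures $\norm{\sigma_{\hw_T}}_G\le2\norm{\sigma(y)}_\mu\le4S_v+2\zeta$. This proves the theorem if $\zeta>\gamma S_v$, or if $\lambda_vT$ is below any fixed constant.

Otherwise Lemma~\ref{lem:threshold} and Proposition~\ref{prop:core}, with $\nu=0$, give the claimed bound for $\norm{\sigma_{\bar w}-\sigma_v}_G^2$. If the algorithm rejects $\bar w$, then $\norm{\sigma_{\bar w}}_G>2\norm{\sigma(y)}_\mu\ge\frac32S_v$ by \eqref{eq:shift}. In that case the error $S_v$ of the zero output is at most $2\norm{\sigma_{\bar w}-\sigma_v}_G$.
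\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The distribution $\D$ is $\gamma$-regular for every $v$. We have $\norm{y-\sigma_v}_\D^2=2L(v)$ and $L(\hw_T)\le2L(v)+\norm{\sigma_{\hw_T}-\sigma_v}_G^2$. So Theorem~\ref{thm:regular} gives \eqref{eq:main}.

Let $\eps'$ be a sufficiently small constant multiple of $\eps$. By continuity, choose $v$ with $0<\norm{\tv}\le W$ and $L(v)\le\OPT_W+\eps'$. If $S_v^2\le\eps'$, then \eqref{eq:main} already gives the second claim. Otherwise
\begin{equation}\label{eq:pv}
\frac{\log(2/p_v)}{p_v}\lesssim M,\qquad\text{and hence}\qquad\frac1{p_v}\lesssim\frac M{\log M},\qquad\frac1{\lambda_v}\lesssim M\log M .
\end{equation}
The first bound is immediate if $v$ has offset at most $1$. If the offset is larger, it follows from $\eps'<S_v^2\lesssim W^2p_v/\log(2/p_v)$, by \eqref{eq:tails} and \eqref{eq:monotone}. Also $S_v^2\le2\E y^2+4L(v)\lesssim\E y^2+\eps$. So the last term of \eqref{eq:main} is at most $\eps/2$ when $T\ge T_\eps$.
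\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:raw}]
Normalize $\tv=e_1$, and take $\mu=\D$, $u=v$, $Y=\sigma_v$ and $\zeta=0$. The iteration has the form in (S3), with $\chi_k=\E[(y-\sigma_v)\one_{A_{w_k}}x]$. Since $\E xx^\top=I$, we have $\norm{\chi_k}\le\nu:=\sqrt{2L(v)}$. If $\nu\le\delta\sqrt\lambda S$ and $T\ge\lceil1/\lambda\rceil$, apply Proposition~\ref{prop:core} with $\tau=0$. Otherwise $L(w_0)\le2L(v)+S^2$ satisfies the claimed bound.
\end{proof}

\section{Zero Initialization}\label{sec:init}

This section proves the first phase. We assume (S1)--(S3) throughout.

\begin{lemma}\label{lem:escape}
There is an absolute $\alpha\in(0,1/4]$ such that, for all sufficiently small $\delta$, some $k\le\lceil1/\lambda\rceil$ satisfies $\Gamma(w_k)\ge\alpha S^2$.
\end{lemma}

We use four constants, chosen in this order: $c_1$ from Lemma~\ref{lem:increment}, a small $a_0$, a large $b_0$, and a small $\delta$. The constants hidden in $\lesssim$ do not depend on $a_0$, $b_0$ or $\delta$. The main case is $b>b_0$, which we assume until the last proof of the section. Put $s=1/b$. By \eqref{eq:tails},
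\[
S\asymp\sqrt p\,s,\qquad\varphi(b)\le2bp,\qquad\nu\lesssim\delta ps^3 .
\]
Let $x^*=(be_1,1)$, which corresponds to the point of $B$ nearest the origin. Let $\Psi(a)=sa\sqrt{\log(1/a)}$. We call $w=(a,z,b_w)$ \emph{admissible} if $c_1p\le a\le a_0$ and
\[
\text{(A)}\ \ \norm z\le\Psi(a),\qquad\qquad\text{(B)}\ \ w^\top x^*\ge0,\qquad\qquad\text{(C)}\ \ \Gamma(w)\ge0 .
\]
Invariant (A) makes the permitted angle shrink as the weight grows. Invariant (B) keeps half of $B$ inside the active region.

For admissible $w$ we use $r,e,t,q,S_w$ from \eqref{eq:closed}. We also write $A=A_w$ and $\ell=\log(1/a)$, let $\theta$ be the angle between $e$ and $e_1$, and put $t^*=b\cos\theta$. Since $a\ge c_1p$ and $b_0$ is large, $\ell\le b^2$. So (A) and (B) give
\begin{equation}\label{eq:geom}
\tan\theta\le s\sqrt\ell\le1,\qquad r\le\sqrt2\,a,\qquad t\le t^*,\qquad
\varphi(t^*)=\varphi(b)\exp\Big(\frac{b^2\sin^2\theta}2\Big)\le\frac{2bp}{\sqrt a}.
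\end{equation}
The set $U=B\cap\{z^\top x_\perp\ge0\}$ satisfies
\begin{equation}\label{eq:half}
G(U)\ge p/2,\qquad w^\top x\ge r(t^*-t)\ge0\quad\text{on }U .
\end{equation}

\begin{lemma}[One step]\label{lem:increment}
Let $w$ be admissible, or let $w=0$ and $\ell=b^2$. Let $w'=w-\nabla J(w)+\chi$ with $\norm\chi\le\nu$. Then $w'=w-\nabla Q_G(w)+g$, where
\[
c_1p\le g_1\lesssim p,\qquad b_g\asymp ps,\qquad\norm{g_\perp}\lesssim ps\,(1+\sqrt{\delta\ell}).
\]
If $w$ is admissible, then also $\norm{\sigma_w}_\mu\asymp S_w$ and $b^2-t_+^2\le5\ell$.
\end{lemma}

\begin{proof}
We have $g=\gs+\gr$, where
\[
\gs=\E_\mu[\sigma_u\one_{A_w}x],\qquad\gr=\E_\mu[\xi\one_{A_w}x]+\big(\nabla Q_G(w)-\nabla Q_\mu(w)\big)+\chi .
\]

\emph{Step 1: the signal.} By \eqref{eq:mass} and \eqref{eq:half}, the bias coordinate of $\gs$ is $\gtrsim ps$. For $w=0$ use $U=B$. Since $x_1\ge b$ on $B$, the first coordinate is $\gtrsim p$. By \eqref{eq:upperB}, $|\ip{\gs,h}|\lesssim S|h|_B$ for all $h$. With Lemma~\ref{lem:gauss}(c), we conclude that
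\[
\gs_1\asymp p,\qquad b_{\gs}\asymp ps,\qquad\norm{\gs_\perp}\lesssim ps .
\]
Choose $c_1$ so that $\gs_1\ge2c_1p$. It now suffices to prove, for unit vectors $h\in\R^d$,
\begin{equation}\label{eq:err}
|b_{\gr}|\lesssim\sqrt\delta\,ps,\qquad|\ip{\gr,h}|\lesssim\sqrt\delta\,p,\qquad|\ip{\gr,h}|\lesssim\sqrt{\delta\ell}\,ps\quad\text{if }h\perp e .
\end{equation}
Indeed, a unit vector orthogonal to $e_1$ has component at most $\sin\theta\le s\sqrt\ell$ along $e$. So the last two bounds give $\norm{\gr_\perp}\lesssim\sqrt{\delta\ell}\,ps$. For $w=0$ the third bound is not needed, because $s\sqrt\ell=1$. The term $\chi$ satisfies all three bounds.

\emph{Step 2: label noise in any direction.} For the term $\E_\mu[\xi\one_{A_w}x]$, the first bound in \eqref{eq:err} follows from \eqref{eq:mass}. For a unit vector $h$ we have $|h^\top\tx|\le b+\sigma(h^\top\tx-b)+\sigma(-h^\top\tx-b)$. By (R1) and Lemma~\ref{lem:gauss}(c), each ReLU here has $\mu$-norm at most $S+C\delta b\sqrt p$. Hence $\norm{(h^\top\tx)\one_\cE}_\mu\lesssim b\sqrt p$, and
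\[
\E_\mu|\xi\,h^\top\tx|\lesssim\zeta b\sqrt p\lesssim\delta p .
\]
This is the second bound. It completes the case $w=0$, where $\nabla Q_G$ and $\nabla Q_\mu$ vanish. From now on $w$ is admissible.

\emph{Step 3: the size of the active region.} Let $\Lambda=q/p\ge1/2$. By \eqref{eq:half} and Lemma~\ref{lem:gauss}(b) and (a),
\begin{equation}\label{eq:BA}
|f|_B\lesssim|f|_{A\cap B}\lesssim\Lambda^{-3/8}|f|_A\qquad\text{for all }f\in\R^{d+1}.
\end{equation}
So the hypothesis of Lemma~\ref{lem:transfer} holds with $\omega=C\delta\Lambda^{-3/8}\le1/2$. In particular $S_w\asymp\norm{\sigma_w}_\mu\le3S$. Since $0\le t_+\le b$ and $R^2/\varphi$ is nonincreasing,
\[
a\exp\big((b^2-t_+^2)/4\big)R(b)\le aR(t_+)\le S_w\lesssim R(b).
\]
Thus $b^2-t_+^2\le4\ell+C\le5\ell$ for small $a_0$.

\emph{Step 4: label noise orthogonal to $e$.} Let $h\perp e$ be a unit vector and let $\rho=\sqrt{5\ell}$. Define $f\in\R^{d+1}$ by
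\[
f^\top x=h^\top\tx-\rho+\frac{t_+}\rho\,(e^\top\tx-t_+).
\]
The last term is nonnegative on $A$, so $h^\top\tx\le\rho+\sigma_f$ on $A$. The weight vector of $f$ has norm $(1+t_+^2/\rho^2)^{1/2}\le2b$. Its offset is $(\rho^2+t_+^2)^{1/2}$, which is at least $b$ by Step 3. Therefore $\norm{\sigma_f}_G\le2bS\lesssim\sqrt p$.

To pass to $\mu$ we bound $|f|_B$. We have $|f_1|\le2b$ and $\norm{f_\perp}\le1+(b/\rho)\sin\theta\le2$. Also $b|h_1|\le b\sin\theta\le\rho$ and $0\le t_+(t^*-t_+)\le b^2-t_+^2\le\rho^2$. Hence
\[
|f^\top x^*|=|bh_1-\rho+t_+(t^*-t_+)/\rho|\le2\rho .
\]
The last part of Lemma~\ref{lem:gauss}(c) gives $|f|_B\lesssim\sqrt{p\ell}$, and so $\norm{\sigma_f}_\mu\lesssim\sqrt{p\ell}$ by (R1). The same argument applies to $-h$. It follows that $\norm{(h^\top\tx)\one_{A\cap\cE}}_\mu\lesssim\sqrt{p\ell}$, and
\[
|\E_\mu[\xi\one_Ah^\top\tx]|\lesssim\zeta\sqrt{p\ell}\lesssim\delta ps\sqrt\ell .
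\]

\emph{Step 5: the difference between $\mu$ and $G$.} Put $\vartheta=\Lambda^{1/8}S_w/\sqrt q$, so that $\vartheta\sqrt p=\Lambda^{-3/8}S_w$. We have $\sigma_w\le\vartheta+\sigma(w^\top x-\vartheta)$. By Lemma~\ref{lem:gauss}(a), (R1) and \eqref{eq:BA},
\[
\norm{\sigma_w\one_\cE}_\mu\lesssim\vartheta\sqrt p+\Lambda^{-3/8}S_w+\delta(|w|_B+\vartheta\sqrt p)\lesssim\Lambda^{-3/8}S_w .
\]
So \eqref{eq:norm} gives $S_w\lesssim\Lambda^{-3/8}S$. By Lemma~\ref{lem:transfer}, for every $h\in\R^{d+1}$,
\[
|\ip{\nabla Q_\mu(w)-\nabla Q_G(w),h}|\lesssim\sqrt\delta\,\Lambda^{-9/16}S\,|h|_A
=\sqrt\delta\,\Lambda^{-1/16}\sqrt p\,S\,\frac{|h|_A}{\sqrt q}\lesssim\sqrt\delta\,ps\,\frac{|h|_A}{\sqrt q}.
\]
The ratio $|h|_A/\sqrt q$ equals $1$ for the bias direction and for unit vectors of $\R^d$ orthogonal to $e$. It is $\lesssim b$ for all unit vectors, since $t\le b$. So this term also satisfies \eqref{eq:err}.
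\end{proof}

\begin{lemma}[No small gradients]\label{lem:gradient}
If $w$ is zero or admissible, then $\norm{\nabla J(w)}\ge ps^3/2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:increment} with $\chi=0$, so that $-\nabla J(w)=g-\nabla Q_G(w)$. For $w=0$ the claim follows from $g_1\ge c_1p$.

Let $w$ be admissible and suppose $\norm{\nabla J(w)}<ps^3/2$. Compare the first coordinates and the bias coordinates, using \eqref{eq:closed}. As $b_0$ is large, we get $qa\asymp p$ and $r\,m(t)\asymp ps$. Thus $m(t)/q\lesssim s$. But $m(t)/q\gtrsim1/[t]$ by \eqref{eq:tails} and \eqref{eq:monotone}. So $t\gtrsim b$, and in particular $t\ge1$.

By \eqref{eq:geom}, $\Pb(t^*)\le\varphi(t^*)/t^*\le3p/\sqrt a$. Hence $\Pb(t)/\Pb(t^*)\gtrsim1/\sqrt a$. Since $\varphi/\Pb\le2b$ on $[1,b]$,
\[
2b\,(t^*-t)\ge\log\frac{\Pb(t)}{\Pb(t^*)}\ge\frac\ell2-C\ge\frac\ell4 .
\]
Now \eqref{eq:half}, \eqref{eq:mass} and $Y\ge0$ give $\E_\mu[Y\sigma_w]\ge r(t^*-t)\E_\mu[Y\one_U]\gtrsim r\ell ps^2$. On the other hand, $\norm{\sigma_w}_\mu^2\lesssim r^2q/t^2\lesssim rps^2$. For small $a_0$, therefore,
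\[
-\ip{\nabla J(w),w}=\E_\mu[Y\sigma_w]-\norm{\sigma_w}_\mu^2\ge(c\ell-C)\,rps^2\ge rps^2 .
\]
Since $\norm w=r\sqrt{1+t^2}\le2br$, this gives $\norm{\nabla J(w)}\ge ps^3/2$, a contradiction.
\end{proof}

For small $\delta$, Lemma~\ref{lem:gradient} gives $\nu\le\norm{\nabla J(w)}/8$. So $\norm{w'-w}\le2\norm{\nabla J(w)}$, and Lemma~\ref{lem:descent} shows that, for zero or admissible $w$,
\begin{equation}\label{eq:gain}
\Gamma(w')-\Gamma(w)\ge\frac{\norm{\nabla J(w)}^2}{16}\ge\frac{ps^3}{64}\max\{ps^3,\norm{w'-w}\}.
\end{equation}

\begin{lemma}[The invariants are preserved]\label{lem:invariant}
Write $w'=(a',z',b_{w'})$. If $w=0$, then $w'$ is admissible. If $w$ is admissible, then $a'\lesssim a$, and $w'$ is admissible unless $a'>a_0$.
\end{lemma}

\begin{proof}
Invariant (C) follows from \eqref{eq:gain}.

If $w=0$, then $w'=g$. For large $b_0$ we have $c_1p\le a'\le a_0$ and $\log(1/a')\ge b^2/4$. So $\Psi(a')\ge g_1/2$, while $\norm{g_\perp}\lesssim p(s+\sqrt\delta)$. This gives (A). Invariant (B) holds because $g_1$ and $b_g$ are positive.

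Now let $w$ be admissible. By \eqref{eq:closed},
\[
a'=(1-q)a+g_1,\qquad z'=(1-q)z+g_\perp .
\]
Thus $c_1p\le a'\lesssim a$, and $\ell'=\log(1/a')\ge\max(1,\ell/4)$ for small $a_0$. The function $\Psi$ is concave on $[0,1)$, with $\Psi(0)=0$ and
\[
\Psi'(a')=s\Big(\sqrt{\ell'}-\frac1{2\sqrt{\ell'}}\Big)\ge\frac{s\sqrt\ell}4 .
\]
By Lemma~\ref{lem:increment}, $\norm{g_\perp}\le g_1s\sqrt\ell/4$ when $a_0$ and $\delta$ are small. Using concavity twice,
\[
\norm{z'}\le(1-q)\Psi(a)+g_1\Psi'(a')\le\Psi((1-q)a)+g_1\Psi'(a')\le\Psi(a').
\]
This is (A).

For (B), let $\Phi=1-\Pb$. From \eqref{eq:closed} and $m(t)=\varphi(t)-tq$ we get
\[
(w-\nabla Q_G(w))^\top x^*=r\,\psi(t),\qquad\psi(\vartheta):=\Phi(\vartheta)(t^*-\vartheta)-\varphi(\vartheta).
\]
The derivative $\psi'=t^*\varphi-\Phi$ changes sign once, from positive to negative, because $\varphi/\Phi$ is decreasing. Also $\psi(-\infty)=0$ and $\psi(t^*)=-\varphi(t^*)$. Since $t\le t^*$, it follows that $\psi(t)\ge-\varphi(t^*)$. By \eqref{eq:geom},
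\[
w'^\top x^*\ge-r\varphi(t^*)+bg_1+b_g\ge bp\,(c_1-2\sqrt{2a})\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Suppose first that $b\le b_0$. By \eqref{eq:mass}, $\norm{\nabla J(0)}\ge\E_\mu Y\gtrsim\sqrt p\,S$, which exceeds $8\nu$ for small $\delta$. Lemma~\ref{lem:descent} gives $\Gamma(w_1)\gtrsim pS^2\ge\Pb(b_0)S^2$.

Now let $b>b_0$ and $k_0=\lceil1/\lambda\rceil=\lceil b^4/p\rceil$. If $w_1,\dots,w_{k_0}$ are all admissible, then \eqref{eq:gain} gives $\Gamma(w_{k_0})\ge k_0p^2s^6/64\gtrsim S^2$.

Otherwise let $w_{k+1}$ be the first of them that is not admissible. By Lemma~\ref{lem:invariant}, $k\ge1$ and the first coordinate $a$ of $w_k$ satisfies $a\gtrsim a_0$. By Lemma~\ref{lem:increment}, the offset of $w_k$ satisfies $t_+^2\ge b^2-5\log(C/a_0)\ge b^2/4$ for large $b_0$. So $\norm{w_k}\ge rt\gtrsim a_0b$. Summing \eqref{eq:gain} along the path from $w_0=0$,
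\[
\Gamma(w_k)\ge\frac{ps^3}{64}\norm{w_k}\gtrsim a_0ps^2\asymp a_0S^2 .
\]
The lemma follows with $\alpha=c\min\{a_0,\Pb(b_0)\}$, which does not depend on $\delta$.
\end{proof}

\section{Analysis of Gradient Descent with Finite Samples}\label{sec:samples}

Given Theorem~\ref{thm:regular}, it remains to show that a Gaussian sample is regular. We use three standard results, all in \cite[Chapters 5 and 8]{Ver}.
\begin{itemize}
\item \emph{Gaussian concentration.} A $1$-Lipschitz function of a standard Gaussian vector, minus its mean, has sub-Gaussian norm $O(1)$.
\item \emph{Dudley's inequality.} Suppose a process is indexed by a subset of a ball of radius $\rho$ in $\R^d$, and its increments have sub-Gaussian norm $O(\norm{e-e'})$. With probability at least $1-2\exp(-\vartheta^2)$, all its increments are $O(\rho(\sqrt d+\vartheta))$.
\item \emph{The VC inequality.} For a class of sets of VC dimension $V$, the expected largest deviation of the empirical measure of $N$ independent points from their law is $O(\sqrt{V/N})$.
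\end{itemize}

\begin{lemma}[Samples are regular]\label{lem:sample}
Fix $v$ with $\tv\ne0$, and let $\gamma\in(0,1)$. There is $C_\gamma$, depending only on $\gamma$, such that the empirical distribution of $n\ge C_\gamma(d+\log^2(2/p_v))/p_v$ Gaussian inputs is $\gamma$-regular for $v$ with probability at least $0.95$.
\end{lemma}

\begin{proof}
For (R2), let $N$ be the number of inputs in $A_v$. By Chebyshev's inequality, $|N/(np_v)-1|\le\gamma/3$ with probability at least $0.99$. Given $N$, these inputs are independent with law $G(\cdot\mid A_v)$. Intersections of three halfspaces have VC dimension $O(d)$. By the VC and Markov inequalities, with probability at least $0.99$ all their conditional frequencies are accurate to $\gamma/3$. This proves (R2).

For (R1), take $\tv=e_1$. Let $X\in\R^{n\times d}$ be the matrix of inputs and let $F_t(e)=\norm{\sigma(Xe-t\one)}$, with $\sigma$ applied to each coordinate. We claim that, with probability at least $0.98$, for all unit vectors $e$ and all $t\in\R$,
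\begin{equation}\label{eq:dev}
|F_t(e)-\sqrt n\,R(t)|\lesssim\sqrt d\,\norm{e_\perp}+\sqrt{\log n}.
\end{equation}

Fix $t$. Each of $F_t(\pm e_1)$ is a $1$-Lipschitz function of a Gaussian vector and has second moment $nR(t)^2$. So it is within $O(\sqrt{\log n})$ of $\sqrt nR(t)$ with probability $1-n^{-4}$.

For the increments we use a symmetry argument of Schechtman (see \cite[Section 11.1]{Ver}). For unit vectors $e,e'$, the vectors $X(e+e')$ and $X(e-e')$ are independent. Given the first, $F_t(e)-F_t(e')$ is an odd $1$-Lipschitz function of the second. It therefore has sub-Gaussian norm $O(\norm{e-e'})$. By Dudley's inequality, with probability $1-n^{-4}$ the function $F_t$ varies by $O(\rho(\sqrt d+\sqrt{\log n}))$ on the unit vectors within distance $\rho$ of $e_1$. The same holds around $-e_1$.

Take a union bound over powers of two $\rho\in[1/n,2]$ and over multiples $t$ of $1/n$ in $[-n,n]$. Every unit vector $e$ is within $\sqrt2\norm{e_\perp}$ of $e_1$ or $-e_1$, and $n\ge d$. This proves \eqref{eq:dev} on the grid. Both $F_t(e)$ and $\sqrt nR(t)$ are $\sqrt n$-Lipschitz in $t$, so it holds for all $|t|\le n$.

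For $t>n$, use that both functions are nonnegative and nonincreasing, and that $\sqrt nR(n)\le1$. For $t<-n$, add $\sqrt n\,t$ to both functions, which makes them nondecreasing. Then
\[
\frac{\one^\top Xe}{\sqrt n}\le F_t(e)+\sqrt n\,t\le F_{-n}(e)-n^{3/2},\qquad
0\le\sqrt n\,(R(t)+t)\le\sqrt n\,(R(-n)-n)\le1 .
\]
The lower bounds are Cauchy--Schwarz. The vector $X^\top\one/\sqrt n$ is standard Gaussian, so with probability $0.99$ we have $|\one^\top Xe|/\sqrt n\lesssim1+\sqrt d\norm{e_\perp}$ for all $e$. Together with \eqref{eq:dev} at $t=-n$, this proves the claim.

By homogeneity, \eqref{eq:dev} gives for every $h$
\[
\big|\norm{\sigma_h}_\mu-\norm{\sigma_h}_G\big|\lesssim\big(\sqrt d\,\norm{h_\perp}+\sqrt{\log n}\,\norm{\tilde h}\big)/\sqrt n .
\]
Lemma~\ref{lem:gauss}(c) gives $|h|_{A_v}\gtrsim\sqrt{p_v}\,(\norm{h_\perp}+\norm{\tilde h}/\sqrt{\log(2/p_v)})$. So (R1) holds if $np_v\ge C\gamma^{-2}(d+\log(2/p_v)\log n)$. Since $\log n\le\sqrt{np_v}+\log(1/p_v)$, our assumption on $n$ implies this.
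\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
By Markov's inequality, $\norm{y-\sigma_v}_\mu^2\le200L(v)$ with probability at least $0.99$. Lemma~\ref{lem:sample} and Theorem~\ref{thm:regular} then give \eqref{eq:main}.

For the second claim, choose $\eps'$ and $v$ as in the proof of Theorem~\ref{thm:main}. If $S_v^2>\eps'$, then \eqref{eq:pv} shows that $n$ is large enough for the first claim, and we conclude as before. If $S_v^2\le\eps'$, then Step 3 of the algorithm and Markov's inequality give $\norm{\sigma_{\hw_T}}_G^2\le400\,\E y^2$ with probability at least $0.99$. Hence $L(\hw_T)\lesssim\E y^2\lesssim L(v)+\eps'$.
\end{proof}

\subsection{The Sample Size Is Optimal}

The lower bound rests on the fact that a rounded label carries only $O(p)$ nats of information about the direction.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Scale so that $W=2$. Let $b\ge2$ be chosen below, and put $s=1/b$ and $p=\Pb(b)$. Let $\mathcal Z$ be a set of at least $\exp(cd)$ unit vectors in $\R^{d-1}$ with pairwise distances at least $1$. For $z\in\mathcal Z$ put
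\[
f_z(x)=\sigma(x_1-b+s\,z^\top x_\perp).
\]
For $z\ne z'$, consider the event that $x_1\ge b+3s$, that $|z^\top x_\perp|$ and $|z'^\top x_\perp|$ are at most $3$, and that $|(z-z')^\top x_\perp|\ge1/2$. It has probability $\gtrsim p$, and on it $|f_z-f_{z'}|\ge s/2$. So $\norm{f_z-f_{z'}}_G^2\ge c_3ps^2$ for an absolute $c_3>0$.

Let $\D_z$ have the label $y=\vartheta s\lfloor f_z(x)/(\vartheta s)\rfloor$. Since $G(f_z>0)=\Pb(b/\sqrt{1+s^2})\lesssim p$, we have $2\OPT_W\le\norm{y-f_z}_G^2\lesssim\vartheta^2ps^2$. A successful output $f$ therefore satisfies
\[
\norm{f-f_z}_G^2\lesssim K\vartheta^2ps^2+\eps .
\]
Take $\vartheta=c/\sqrt K$, and choose $b$ so that $\eps=cps^2$. For a small enough $c$, we get $\norm{f-f_z}_G^2<c_3ps^2/4$. Hence the algorithm identifies $z$ with probability at least $2/3$. For uniform $z\in\mathcal Z$, Fano's inequality shows that the mutual information between $z$ and the sample is $\gtrsim d$.

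The inputs are independent of $z$, so this information is at most $nH(y\mid x_1)$, where $H$ is Shannon entropy. A nonnegative integer variable with mean $\kappa$ has entropy at most that of the geometric law, namely $\log(1+\kappa)+\kappa\log(1+1/\kappa)\le2\sqrt\kappa$. Write $x_1=b-st$. Given $t$, the integer $y/(\vartheta s)$ has mean at most $m(t)/\vartheta$. The density of $t$ is $s\varphi(b-st)\le2p\exp(t)$. Thus
\[
H(y\mid x_1)\le\frac{4p}{\sqrt\vartheta}\int_{-\infty}^\infty\exp(t)\sqrt{m(t)}\,dt\lesssim\frac p{\sqrt\vartheta}.
\]
The integral is finite because $m(t)\le1+|t|$ and $m$ has Gaussian decay at $+\infty$. So $n\gtrsim\sqrt\vartheta\,d/p$. Finally, $p\asymp\eps b^2\asymp(\log M)/M$.
\end{proof}

\section{Conclusion}

After one thresholding of the labels, gradient descent from the origin learns a ReLU of any bias to within a constant factor of the optimal loss. For $d\ge\log^2M$ it does so with the optimal number of samples. The proof keeps the nearest point of the target's active region inside the active region of the iterate, and shows that the angle to the target shrinks as the weight grows.

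Two questions remain. Section~\ref{sec:init} uses the rotational symmetry and the tails of the Gaussian, and we do not know whether the same algorithm works for every log-concave marginal. We also have not determined whether the term $M\log M$ in Theorem~\ref{thm:samples}, which matters only in low dimension, can be removed.

\appendix

\section{Proofs of the Gaussian Estimates}\label{app:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
The law $G(\cdot\mid A)$ is log-concave. For an affine function $f$ under any log-concave law, Borell's inequality \cite{Bor} gives $\E f^8\lesssim(\E f^2)^4$. The Carbery--Wright inequality \cite{CW} gives $\Pr[|f|<\vartheta(\E f^2)^{1/2}]\lesssim\vartheta$ for all $\vartheta>0$. For $f=h^\top x$ under $G(\cdot\mid A)$ we have $\E f^2=|h|_A^2/q$.

(a) H\"older's inequality gives
\[
|h|_U^2\le q\,\E[(h^\top x)^8\mid A]^{1/4}\,(G(U)/q)^{3/4}\lesssim(G(U)/q)^{3/4}|h|_A^2 .
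\]
For the second claim, use $\sigma(w^\top x-\vartheta)^2\le\sigma_w^8/\vartheta^6$ and $\E_G\sigma_w^8\lesssim S_w^8/q^3$, with $\vartheta=KS_w/\sqrt q$.

(b) For small $c$, the Carbery--Wright inequality shows that $A\cap\{|h^\top x|<c\beta|h|_A/\sqrt q\}$ has measure at most $\beta q/2$. Remove this set from $U$.

(c) Let $\bar z$ and $\kappa^2$ be the mean and variance of $Z$ given $Z\ge t$. Then
\[
|h|_A^2/q=(h_e\bar z+b_h)^2+h_e^2\kappa^2+\norm{h'}^2 .
\]
The conditional density is at most $\varphi(t_+)/\Pb(t)\lesssim[t]$, so $\kappa\gtrsim1/[t]$. For $t\le1$ we have $\bar z^2+\kappa^2\le1/\Pb(1)$. For $t\ge1$ we have $(\bar z-t)^2+\kappa^2=R(t)^2/\Pb(t)\lesssim1/t^2$. These facts give the upper bound and the equivalence for $t\ge1$. They also give
\[
\norm{h'}\le\frac{|h|_A}{\sqrt q},\qquad|h_e|\lesssim[t]\frac{|h|_A}{\sqrt q},\qquad|b_h|\le|h_e\bar z+b_h|+|h_e\bar z|\lesssim[t]^2\frac{|h|_A}{\sqrt q},
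\]
which is the lower bound.

(d) If $t\le1$, then $\norm h\lesssim|h|_A$ by (c), and $\norm{\sigma_{w+h}}_G\le S_w+\norm h\lesssim S_w$.

If $t>1$, scale so that $r=1$. Then $S_w\asymp\sqrt q/t$. For small $c_0$, part (c) gives $|h_e|\le1/2$, $\norm{h'}\le1/(2t)$ and $|th_e+b_h|\le1/(2t)$. So the weight vector of $w+h$ has norm at most $2$, and its offset is
\[
\frac{t(1+h_e)-(th_e+b_h)}{\sqrt{(1+h_e)^2+\norm{h'}^2}}\ge\frac{t-1/t}{\sqrt{1+1/t^2}}\ge t-\frac2t .
\]
Hence $\norm{\sigma_{w+h}}_G\le2R(t-2/t)\lesssim R(t)$. The last step follows from \eqref{eq:tails} for $t\ge2$, and from continuity and positivity of $R$ for $1\le t\le2$.
\end{proof}

\end{document}
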